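\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\DM}{\Delta_{\max}}
\newcommand{\uU}{\underline{U}}

\begin{document}
\title{The best entropy for Asymptotic Randomised Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
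\maketitle

\begin{abstract}
The Asymptotic Randomised Control (ARC) algorithm can be run with any smooth entropy, and its known guarantees have the same order for all of them. We show that the entropy decides its regret. On Gaussian bandits whose gaps $\Delta_i$ have ratio $Q=\DM/\Dm$, at temperature $\rho\|d\|^\kappa$, the Shannon entropy gives regret $T^{1-1/Q+o(1)}$. Among entropies which make the arms substitutes, as the usual ones do, the best rate is $\exp\sqrt{(8+o(1))\kappa^{-1}\log Q\log T}$, and a log-normal tail attains it. We then construct entropies with complementary arms for which the expected regret is logarithmic. This is possible only for $\kappa=1/2$, and the sharp counterpart of the Lai--Robbins constant for ARC is $2\sum_i\Delta_i/\Dm^2$.
\end{abstract}

\section{Introduction}
An agent who must learn while acting often randomises between the available options, and randomises less as its knowledge improves. In a multi-armed bandit, a common way to do so is to maximise the estimated reward plus a multiple of an entropy. The multiple is called the temperature. Much attention has gone to the choice of temperature, while the entropy is often chosen for convenience.

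Cohen and Treetanthiploet \cite{ARC} derive a rule of this kind, the ARC algorithm, by expanding the value function of a discounted Bayesian bandit. Its temperature is a power of the norm of the posterior covariance $d$, so it needs no schedule in time. They allow any smooth entropy, with no requirement that it be a sum over the arms. For each such entropy, they bound the loss in discounted value by $O(\|d\|)$ when the temperature is $\rho\|d\|$. They do not analyse regret. Their simulations, and those in the sequel \cite{ARC2}, use the Shannon entropy.

This paper asks which entropy ARC should use, and how small its regret can then be. We answer both questions for independent Gaussian arms and symmetric entropies which give every arm positive probability.

Our main contribution is to show that logarithmic regret is within reach of ARC, but only for entropies of an unfamiliar kind: raising the index of one arm must sometimes make \emph{another} arm more likely to be played. We determine the optimal regret both with and without this property, including the constants. We also find the exact polynomial rate of the Shannon entropy, which no choice of the other hyper-parameters can change.

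Section \ref{sec:results} describes the setting, explains informally why the entropy matters, and states the results. Section \ref{sec:compare} relates them to other work on randomised exploration. The proofs are in Section \ref{sec:proofs}, with auxiliary lemmas proved in the appendix.

\paragraph{Notation:} We write $[K]=\{1,\dots,K\}$, $e_i$ for a basis vector, $\one$ for a vector of ones, $\I$ for an indicator, and $|\cdot|_1$, $|\cdot|_\infty$ for the usual norms. By $a_t\sim b_t$ we mean $a_t/b_t\to1$. Generic constants $c,C>0$ may depend on the instance, the algorithm and any parameters already fixed, but not on $n$, $t$ or $T$.

\section{Regret of the ARC algorithm}\label{sec:results}

\subsection{Bandit structure and the algorithm}
There are $K\ge2$ arms. The $k$-th play of arm $i$ yields $X_{i,k}\sim N(\theta_i,1)$. These rewards are independent of each other and of the agent's random seeds. An \emph{instance} is a vector $\theta\in\R^K$ with a unique largest coordinate, which we label as arm $1$. Its gaps are $\Delta=(\theta_1-\theta_i)_{i\ge2}$, with extremes $\Dm$ and $\DM$, and we put $Q=\DM/\Dm$. If $N_{i,t}$ counts the plays of arm $i$ up to time $t$, the regret is
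\[
R_T=\sum_{i\ge2}\Delta_iN_{i,T}.
\]
For real $T$ we set $R_T=R_{\lfloor T\rfloor}$. An algorithm is \emph{consistent} if $\E_\theta R_T=o(T^\eps)$ for every instance and every $\eps>0$. It is \emph{logarithmic} if $\E_\theta R_T=O(\log T)$ for every instance.

An entropy $\cH$ on the probability simplex enters ARC through its smooth max approximator $S(a)=\sup_u\{\langle u,a\rangle+\cH(u)\}$. Each determines the other by convex duality, and we specify whichever is simpler. The following is assumed throughout.

\begin{Assumption}\label{H1}
The function $S:\R^K\to\R$ is convex and has bounded derivatives of orders one to three. It satisfies $S(a+c\one)=S(a)+c$ and $\sup_a|S(a)-\max_ia_i|<\infty$. It is symmetric in its arguments, and $\partial_iS>0$ for all $i$.
\end{Assumption}
This is \cite[Definition 5.2]{ARC} with symmetry and strict positivity added. Positivity is also used in the proof of complete learning in \cite{ARC}.

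The agent has prior $N(0,s^{-1}I_K)$, where $s>0$. Its posterior at time $t$ has mean $M_t$ and diagonal covariance $D_t$, given by
\[
M_{i,t}=\bar M_{i,N_{i,t}},\qquad \bar M_{i,k}=\frac{X_{i,1}+\dots+X_{i,k}}{s+k},\qquad D_{i,t}=\frac1{s+N_{i,t}}.
\]
Fix $\beta\in(0,1)$, $\rho>0$ and $\kappa\in(0,2)$. The temperature is $\lambda_t=\rho\|D_t\|^\kappa$, with the operator norm as in \cite[Section 4.2]{ARC}. It depends only on the \emph{level} $n_t=\min_iN_{i,t}$. Indeed, $1/\lambda_t=x_{n_t}$, where
\[
x_n=(s+n)^\kappa/\rho.
\]
ARC draws the arm $A_{t+1}$ from the distribution
\begin{equation}\label{eq:arc}
U_{t+1}=\nabla S(x_{n_t}\alpha_t),\qquad
\alpha_{i,t}=M_{i,t}+\frac{\beta}{1-\beta}\,\frac{\partial_{ii}S(M_t/\lambda_t)}{2\lambda_t}\,\frac{D_{i,t}^2}{1+D_{i,t}}.
\end{equation}
The last term is the learning premium. All that we use about it is the bound
\begin{equation}\label{eq:premium}
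0\le\alpha_{i,t}-M_{i,t}\le\omega_{n_t},\qquad \omega_n:=C(s+n)^{\kappa-2}\downarrow0,
\end{equation}
in which $C$ does not depend on the instance.

\subsection{Substitutes and complements (why the entropy matters)}
We borrow the following notion from discrete choice theory \cite{FLW}. It is assumed only where stated.

\begin{Assumption}[Substitutes]\label{H2}
$\partial_{ij}S\le0$ for all $i\ne j$.
\end{Assumption}
This holds whenever $S$ is the expected maximum of additively perturbed indices \cite{FLW}. It also holds in the next example.

\begin{Example}[Separable entropies]\label{ex:sep}
Let $\gamma:[0,\infty)\to(0,1]$ be smooth and integrable, with $\gamma(0)=1$, $\gamma'<0$, and $\gamma',\gamma''$ bounded. The separable entropy with \emph{profile} $\gamma$ is
\[
\cH(u)=\sum_{i=1}^K\int_0^{u_i}\gamma^{-1}(v)\,dv.
\]
Up to constants, $\gamma(y)=e^{-y}$ gives the Shannon entropy, and $\gamma(y)=(1+y)^{-r}$ with $r>1$ gives a Tsallis entropy. The \emph{log-normal entropy} with parameter $\vartheta>0$ has profile
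\[
\gamma(y)=\exp\big(\vartheta-\vartheta\log^2(e+y)\big).
\]
\end{Example}

Informally, a separable entropy plays arm $i$ at level $n$ with probability about $\gamma(x_n\Delta_i)$. The temperature falls only when the worst arm is played. Each such play comes with about $\gamma(x_n\Dm)/\gamma(x_n\DM)$ plays of the second best arm. If $\gamma$ has a light tail, this ratio is large. If $\gamma$ has a heavy tail, many levels are needed before exploration becomes rare.

To avoid both costs, we want the total probability of exploring to decay quickly, while its division among the suboptimal arms stays balanced. We arrange this by letting $S$ depend on the gaps through one homogeneous function.

\begin{Definition}[Gauge entropies]\label{def:gauge}
A \emph{gauge} is a symmetric, concave, continuously differentiable function $g:(0,\infty)^{K-1}\to(0,\infty)$, homogeneous of degree one, such that for some $c,k_0>0$,
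\[
g(y)\le\min_jy_j\qquad\text{and}\qquad\partial_ig(y)\ge c\,(\min_jy_j/\max_jy_j)^{k_0}\quad\text{for all }i.
\]
Let $q\in(0,2]$, $b=1/g(\one)$ and $\phi(v)=\frac12\exp(-v^q/2)$. For $a\in\R^K$ with largest coordinate $a_j$, put $y(a)=(b+a_j-a_i)_{i\ne j}$ and
\[
S_0(a)=a_j+\phi\big(g(y(a))\big),\qquad S_{g,q}(a)=\E\,S_0(a+\xi).
\]
Here the coordinates of $\xi$ are independent, with a common $C^\infty$ density supported in $[0,1]$.
\end{Definition}
The simplest example is the \emph{harmonic gauge} $g(y)=(\sum_i1/y_i)^{-1}$, for which $\partial_ig=(g/y_i)^2$. Lemma \ref{lem:gauge} shows that every $S_{g,q}$ satisfies (H.\ref{H1}).

\subsection{Description of the main results}
We begin with the entropy used in \cite{ARC,ARC2}.

\begin{Theorem}[Shannon entropy]\label{thm:shannon}
For the Shannon entropy, any $\beta,\rho,\kappa$ and any instance,
\[
\lim_{T\to\infty}\frac{\log R_T}{\log T}=1-\frac{\Dm}{\DM}\qquad\text{almost surely.}
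\]
\end{Theorem}
The exponent is close to one when the gaps are widely spread. This agrees with the linear trends seen in \cite[Section 4.2]{ARC}, which are attributed there to the slow decay of $\|d\|$. Other separable entropies do much better, but none has polylogarithmic regret.

\begin{Theorem}[Optimal regret with substitutes]\label{thm:subs}
The following hold on every instance, both almost surely and with $\E_\theta R_T$ in place of $R_T$.
\begin{enumerate}[(i)]
\item If (H.\ref{H2}) holds, then
\[
\limsup_{T\to\infty}\frac{\log R_T}{\sqrt{\log T}}\ge\sqrt{\frac{8\log Q}{\kappa}}.
\]
\item For the log-normal entropy,
\[
\limsup_{T\to\infty}\frac{\log R_T}{\sqrt{\log T}}\le\frac1{\kappa\sqrt\vartheta}+2\sqrt\vartheta\,\log Q.
\]
\end{enumerate}
When $Q>1$, the two bounds coincide at $\vartheta=1/(2\kappa\log Q)$.
\end{Theorem}

Gauge entropies pass this barrier.

\begin{Theorem}[Logarithmic regret]\label{thm:gauge}
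Let $S=S_{g,q}$. Suppose that either $q<\min(2,1/\kappa)$, or $q=2$, $\kappa=1/2$ and $\rho\ge1$. Then on every instance,
\[
\limsup_{T\to\infty}\frac{\E_\theta R_T}{(2\log T)^{1/(q\kappa)}}\le\frac{g(\Delta)}{\min_i\partial_ig(\Delta)}\Big(\frac{\rho}{g(\Delta)}\Big)^{1/\kappa}.
\]
In particular, in the second case ARC is logarithmic.
\end{Theorem}

The next theorem applies to every entropy satisfying (H.\ref{H1}), with no condition on its tails. It says that even the worst arm must be explored as if it were the second best.

\begin{Theorem}[Lower bound for all entropies]\label{thm:lower}
Suppose that ARC is consistent. On every instance,
\[
\PP_\theta\big(\min_iN_{i,T}\ge c\log T\big)\to1\qquad\text{as }T\to\infty
\]
\begin{enumerate}[(i)]
\item for every $c<2/\Dm^2$;
\item for every $c<\infty$, if $\kappa\ne1/2$;
\item for some $c>2/\Dm^2$, if $K\ge3$ and ARC is logarithmic.
\end{enumerate}
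\end{Theorem}

\begin{Corollary}[The optimal constant]\label{cor}
A logarithmic ARC algorithm exists if and only if $\kappa=1/2$. For every instance,
\[
\inf\ \liminf_{T\to\infty}\frac{\E_\theta R_T}{\log T}=\inf\ \limsup_{T\to\infty}\frac{\E_\theta R_T}{\log T}=\frac{2}{\Dm^2}\sum_{i\ge2}\Delta_i,
\]
where the infima may be taken over the consistent or over the logarithmic ARC algorithms. For $K=2$, one algorithm attains this value on all instances. For $K\ge3$, no logarithmic ARC algorithm attains it on any instance.
\end{Corollary}

The optimal constant for unrestricted algorithms is $\sum_{i\ge2}2/\Delta_i$ \cite{LR}. Hence ARC can be made asymptotically optimal exactly when $K=2$. For $K\ge3$, the ratio of the two constants is unbounded over instances.

\begin{Example}
Take $K=3$ and $\Delta=(1,2)$. The Shannon entropy has regret $T^{1/2+o(1)}$. With substitutes and $\kappa=1$, the best rate is about $\exp(2.35\sqrt{\log T})$. The harmonic gauge with $(q,\kappa,\rho)=(2,1/2,1)$ has expected regret at most $(27+o(1))\log T$. The optimal constant for ARC is $6$, and the Lai--Robbins constant is $3$.
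\end{Example}

\begin{Remark}[Scope]
The results are asymptotic in $T$ for a fixed instance. The entropies which approach the constant in Corollary \ref{cor} depend on the instance, although each is logarithmic on all instances. We do not treat correlated arms, or temperatures which depend on the posterior mean, both of which are allowed in \cite{ARC}.
\end{Remark}

\subsection{Summary of the choice of hyper-parameters}
For any smooth entropy, \cite[Theorem 2.2]{ARC} bounds the loss of ARC in discounted Bayesian value by $C(\|d\|^{3-2\kappa}+\|d\|^{4-3\kappa}+\|d\|^\kappa)$. With the harmonic gauge, which needs no knowledge of the instance, there are two natural choices.
\begin{enumerate}[(i)]
\item \textbf{$\kappa=1$ and $q<1$.} The Bayesian guarantee remains $O(\|d\|)$, and the expected regret is $O((\log T)^{1/q})$. By Theorem \ref{thm:lower}, no entropy is logarithmic at this $\kappa$.
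\item \textbf{$\kappa=1/2$, $q=2$ and $\rho=1$.} The Bayesian guarantee is $O(\|d\|^{1/2})$, and the expected regret is at most $(2+o(1))\DM^2(\sum_i1/\Delta_i)^3\log T$.
\end{enumerate}

\section{Comparison with other approaches to randomised exploration}\label{sec:compare}
To our knowledge, no regret rate for ARC was previously known. The closest results concern the following methods.

\begin{itemize}
\item \textbf{Boltzmann exploration \cite{CGLN,GKSW,Singh}:} Cesa-Bianchi et al.\ \cite{CGLN} show that the Shannon entropy with a monotone deterministic schedule is suboptimal, already for two arms. They also note that the adaptive schedule of Singh et al.\ \cite{Singh} can have nearly linear regret. Their remedies use knowledge of the gap, or one temperature for each arm. Gupta et al.\ \cite{GKSW} obtain regret $O(\log^{1+\eps}T)$ by inserting phases of pure exploration. The obstruction in Theorem \ref{thm:subs} is different, as it needs three arms and applies to a whole class of entropies. Theorem \ref{thm:gauge} removes it while keeping a single non-increasing temperature.

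\item \textbf{Minimum empirical divergence and Maillard sampling \cite{BJ,HT}:} For Gaussian rewards, these rules give arm $i$ the weight $\exp(-N_i\hat\Delta_i^2/2)$, where $\hat\Delta_i$ is the estimated gap. They attain the Lai--Robbins constant. We take from them the Gaussian shape of $\phi$ when $q=2$. Our treatment of an underestimated best arm follows Bian and Jun \cite{BJ}, and uses the device of Agrawal and Goyal \cite{AG} of charging bad rounds to plays of one arm. These rules use every count $N_i$, whereas the temperature of ARC uses only the smallest. Corollary \ref{cor} gives the exact cost of this difference.

\item \textbf{Gradient-based algorithms \cite{ALT,MM,ZS}:} These also sample from the gradient of a convex potential, but apply it to cumulative importance-weighted estimates. In that setting a separable entropy suffices for logarithmic regret \cite{ZS}. Melo and M\"uller \cite{MM} use non-separable potentials from random utility models, which satisfy (H.\ref{H2}). That general convex potentials allow complementary alternatives is due to Feng, Li and Wang \cite{FLW}.

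\item \textbf{Lower bounds \cite{GKL,LR}:} Lemma \ref{lem:change} is a form of the change of measure of Lai and Robbins \cite{LR}. Garivier, Kaufmann and Lattimore \cite{GKL} find sharp constants for another restricted class, the explore-then-commit strategies. To obtain the constant for ARC, we apply the change of measure to an exponentially unlikely history on a magnified instance, and transfer the result back by scaling.
\end{itemize}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Convexity and the level process}
Round $t\ge0$ is the one in which $A_{t+1}$ is chosen. We write
\[
\tau_n=\min\{t:n_t\ge n\},\qquad \Lambda_{i,t}=\sum_{r=1}^tU_{i,r},\qquad \uU_t=\min_iU_{i,t},\qquad w_t=\sum_{i\ge2}\Delta_iU_{i,t+1}.
\]
Thus $\E R_T=\E\sum_{t<T}w_t$. We also put
\[
\hat\Delta_t=(\alpha_{1,t}-\alpha_{i,t})_{i\ge2},\qquad Z_n=\max_i\sup_{k\ge n}|\bar M_{i,k}-\theta_i|,
\]
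so that $|M_t-\theta|_\infty\le Z_{n_t}$. Given $\delta>0$ and $n_0$, round $t$ is \emph{good} if $n_t\ge n_0$ and $|M_t-\theta|_\infty\le\delta$. Otherwise it is \emph{bad}.

For $y=(y_2,\dots,y_K)$, let $p(y)=(\partial_iS(0,-y))_{i\ge2}$. Then $U_{i,t+1}=p_i(x_{n_t}\hat\Delta_t)$ for $i\ge2$. As $-p$ is the gradient of a convex function,
\begin{equation}\label{eq:mono}
\langle p(y),z-y\rangle\ge\langle p(z),z-y\rangle\qquad\text{for all }y,z.
\end{equation}
Monotonicity of $\nabla S$, applied to $a$ and a transposition of $a$, also gives
\begin{equation}\label{eq:order}
a_i\ge a_j\quad\Longrightarrow\quad\partial_iS(a)\ge\partial_jS(a).
\end{equation}
The next three lemmas are proved in Appendix \ref{app}.

\begin{Lemma}\label{lem:conc}
For each $\delta>0$ there is $C$ such that $\PP(Z_n\ge z)\le C\exp(-(n+3s/2)z^2/2)$ for all $n\ge0$ and $z\ge\delta$.
\end{Lemma}

\begin{Lemma}\label{lem:path}
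Let $W$ be the set of arms with gap $\DM$. Almost surely, $n_t\to\infty$, $M_t\to\theta$, $\hat\Delta_t\to\Delta$, and
\[
R_T\sim\sum_{t<T}w_t,\qquad N_{1,t}\sim t,\qquad\min_{k\in W}\Lambda_{k,\tau_n}\sim n.
\]
\end{Lemma}

\begin{Lemma}\label{lem:occ}
Suppose that $A_{t+1}$ has a strictly positive conditional law $U_{t+1}$, with respect to some filtration to which the plays are adapted.
\begin{enumerate}[(i)]
\item Let $v_t\ge0$ be adapted, and let $B_n\ge0$ be arbitrary random variables with $v_t\le B_{n_t}\uU_{t+1}$ for all $t$. Then $\E\sum_tv_t\le K\sum_n\E B_n$.
\item As $n\to\infty$, $\E\sum_{t<\tau_n}\uU_{t+1}\le(1+o(1))n$.
\end{enumerate}
\end{Lemma}

\subsection{Analysis of entropies with substitutes}
The following lemma is also proved in Appendix \ref{app}.

\begin{Lemma}\label{lem:sep}
A separable entropy satisfies (H.\ref{H1}) and (H.\ref{H2}), and
\[
\gamma\big(\gamma^{-1}(1/K)+\max_ja_j-a_i\big)\le\partial_iS(a)\le\gamma\big(\max_ja_j-a_i\big).
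\]
\end{Lemma}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:shannon} and \ref{thm:subs}]
Both are trivial if $Q=1$, so fix $\Dm<a<a'<\DM$. By (H.\ref{H2}), $p_i(y)$ is non-decreasing in $y_j$ for $j\ne i$. Also by (H.\ref{H2}), $|p(y)|_1=1-\partial_1S(0,-y)$ is non-increasing in every coordinate. In particular, $G(r):=|p(r\one)|_1$ is non-increasing. We claim that
\begin{equation}\label{eq:G}
p_k(y)\le G(y_k)\quad\text{for all }k,\qquad\qquad |p(y)|_1\ge\frac{G(\min_iy_i)}{K-1}.
\end{equation}
For the first bound, let $y'_i=\max(y_i,y_k)$. Then $p_k(y)\le p_k(y')\le|p(y')|_1\le G(y_k)$. For the second, if $y_j$ is the smallest coordinate, then $p_j(y)\ge p_j(y_j\one)=G(y_j)/(K-1)$.

Choose $\eta>0$ with $(1+\eta)^\kappa\Dm<a$, and define
\[
T(x)=\frac{\eta\,(\rho x)^{1/\kappa}}{2\,G(a'x)}.
\]
This function is deterministic and continuous, and increases to infinity. For large $x$, let $n$ be least with $x_n\ge x$, so that $n\sim(\rho x)^{1/\kappa}$. Let $n'=\lceil(1+\eta)n\rceil$.

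Almost surely, the following holds for all large $x$. By Lemma \ref{lem:path}, some $k\in W$ has $\Lambda_{k,\tau_{n'}}-\Lambda_{k,\tau_n}\ge(\eta-o(1))n$. By \eqref{eq:G}, $U_{k,t+1}\le G(a'x)$ for all $t\ge\tau_n$. Hence $\tau_{n'}\ge T(x)$. For $T(x)/2\le t<T(x)$, it follows that
\[
x_{n_t}\min_i\hat\Delta_{i,t}\le x_{n'}(\Dm+o(1))\le ax.
\]
So $w_t\ge cG(ax)$ in these rounds, by \eqref{eq:G}. Therefore, for a deterministic $c>0$,
\begin{equation}\label{eq:lowerR}
R_{T(x)}\ge c\,T(x)\,G(ax)\qquad\text{for all large }x,\text{ almost surely.}
\end{equation}
After halving $c$, the same bound holds for $\E R_{T(x)}$.

For the Shannon entropy, $G(r)=(K-1)/(e^r+K-1)$ and $\log T(x)\sim a'x$. Thus \eqref{eq:lowerR} gives $\liminf_T\log R_T/\log T\ge1-a/a'$. Now let $a\downarrow\Dm$ and $a'\uparrow\DM$.

In general, put $T_k=T((a'/a)^k)$, $H_k=\log T_k$ and $\mu=\kappa^{-1}\log(a'/a)$. Since $a(a'/a)^k=a'(a'/a)^{k-1}$, \eqref{eq:lowerR} reads
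\[
\log R_{T_k}\ge(H_k-H_{k-1})+(k-1)\mu-O(1).
\]
Suppose that $(H_k-H_{k-1})+(k-1)\mu\le A\sqrt{H_k}$ for all large $k$. Both terms on the left are non-negative, so $H_k\ge ck^2$. The inequality of arithmetic and geometric means gives
\[
4(k-1)\mu\,(H_k-H_{k-1})\le A^2H_k,\qquad\text{that is,}\qquad\frac{H_{k-1}}{H_k}\ge1-\frac{A^2}{4\mu(k-1)}.
\]
Taking products, $H_k=O(k^{A^2/(4\mu)})$. Hence $A^2\ge8\mu$. This shows that $\limsup_k\log R_{T_k}/\sqrt{H_k}\ge\sqrt{8\mu}$, and likewise for $\E R_{T_k}$. Letting $a'/a\uparrow Q$ proves Theorem \ref{thm:subs}(i).
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:shannon} and \ref{thm:subs}]
Now fix $0<a<\Dm$ and $a'>\DM$. By Lemma \ref{lem:sep} and \eqref{eq:premium}, we can choose $\delta$ and $n_0$ so that in every good round at level $n$,
\[
\uU_{t+1}\ge\gamma(a'x_n)\qquad\text{and}\qquad w_t\le C\gamma(ax_n).
\]
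Let $r_n=\gamma(ax_n)/\gamma(a'x_n)$, and let $n^*$ be the least $n$ with $\gamma(a'x_n)\le1/T$. Using Lemma \ref{lem:occ}(i) for the levels below $n^*$, we get
\begin{equation}\label{eq:J}
\E\sum_{t<T,\ t\text{ good}}w_t\le C\sum_{n<n^*}r_n+CT\gamma(ax_{n^*})\le C\sum_{n\le n^*}r_n=:J(T).
\end{equation}
For the Shannon entropy, $x_{n^*}\sim(\log T)/a'$, so $J(T)=T^{1-a/a'+o(1)}$. For the log-normal entropy, $\log x_{n^*}\sim\sqrt{(\log T)/\vartheta}$ and $\log r_n\le2\vartheta\log(a'/a)\log(e+a'x_n)$. Hence
\[
\log J(T)\le\big(\kappa^{-1}+2\vartheta\log(a'/a)+o(1)\big)\sqrt{(\log T)/\vartheta}.
\]
Apply Markov's inequality and the Borel--Cantelli lemma along $T=2^k$. Almost surely, the sum over good rounds in \eqref{eq:J} is then $O(J(2T)\log^2T)$. By Lemma \ref{lem:path}, only finitely many rounds are bad. The almost sure bounds follow on letting $a'/a\downarrow Q$.

It remains to bound the expected number of bad rounds for the log-normal entropy. By Lemma \ref{lem:sep}, we may apply Lemma \ref{lem:occ}(i) to their indicators, with
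\[
B_n=\frac{\I(n<n_0\text{ or }Z_n>\delta)}{\gamma\big(Cx_n(1+Z_0)\big)}.
\]
Lemma \ref{lem:conc} and the Cauchy--Schwarz inequality give $\E B_n\le C\exp(C\log^2(n+2)-cn)$, which is summable.
\end{proof}

\subsection{Analysis of gauge entropies}
The properties of Definition \ref{def:gauge} that we need are collected in the next lemma, proved in Appendix \ref{app}.

\begin{Lemma}\label{lem:gauge}
The function $S_{g,q}$ satisfies (H.\ref{H1}), and $\nabla S_{g,q}(a)=\E\nabla S_0(a+\xi)$. Suppose that $a$ has a unique largest coordinate $a_j$. Put $y=y(a)$, $Y=\max_iy_i$ and $u=\nabla S_0(a)$. Then $u$ is a probability vector, $u_j\ge1/2$, and $u_i=|\phi'(g(y))|\,\partial_ig(y)$ for $i\ne j$. Moreover,
\begin{equation}\label{eq:u}
1-u_j\le|\phi'(g(y))|\le CY^{k_0}\min_iu_i,\qquad\qquad\min_iu_i\ge cY^{-k_0-1}e^{-g(y)^q/2}.
\end{equation}
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:gauge}]
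By Lemma \ref{lem:gauge}, we may run round $t$ in two steps. First draw an independent copy $\xi_t$ of $\xi$ and put $a_t=x_{n_t}\alpha_t+\xi_t$. Then sample from $\nabla S_0(a_t)$. We include $\xi_t$ in the filtration at time $t$, and in this proof define $U_{t+1}$ and $w_t$ using $\nabla S_0(a_t)$. We still have $\E R_T=\E\sum_{t<T}w_t$.

The \emph{leader} is the almost surely unique maximiser of $a_t$. Let $y_t=y(a_t)$. At level $n$, its coordinates are at most $Y_n:=Cx_n(1+Z_n)$. Put $\omega_n'=\omega_n+(1+b)/x_n$, which decreases to zero. Fix $\eta>0$, take $\delta<\Dm/4$ small, and choose $n_0$ with $\omega'_{n_0}\le\delta$. We divide the rounds into four classes.

\emph{Good rounds.} Here the leader is arm $1$, and $|y_t/x_{n_t}-\Delta|_\infty\le3\delta$. The gradient $\nabla g$ is continuous and homogeneous of degree zero, and $\langle\Delta,\nabla g(\Delta)\rangle=g(\Delta)$. So for $\delta$ small enough,
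\[
w_t\le(1+\eta)\frac{g(\Delta)}{\min_i\partial_ig(\Delta)}\,\uU_{t+1}\qquad\text{and}\qquad g(y_t)\ge\frac{x_{n_t}g(\Delta)}{1+\eta}.
\]
Let $n^*$ be the least $n$ with $x_ng(\Delta)\ge(1+\eta)^2(2\log T)^{1/q}$. In good rounds with $n_t\ge n^*$, \eqref{eq:u} gives $w_t=o(1/T)$ uniformly. By Lemma \ref{lem:occ}(ii), the other good rounds contribute at most
\[
(1+\eta+o(1))\frac{g(\Delta)}{\min_i\partial_ig(\Delta)}\,n^*,\qquad\text{where}\quad n^*\sim\Big(\frac{(1+\eta)^2\rho}{g(\Delta)}\Big)^{1/\kappa}(2\log T)^{1/(q\kappa)}.
\]
As $\eta\downarrow0$, this is the stated bound. We show that each remaining class contributes a finite amount over the whole infinite horizon.

\emph{Bad rounds with leader $1$.} By \eqref{eq:u}, Lemma \ref{lem:occ}(i) applies to $w_t$, restricted to these rounds, with $B_n=CY_n^{k_0}\,\I(n<n_0\text{ or }Z_n>\delta)$. Lemma \ref{lem:conc} gives $\sum_n\E B_n<\infty$.

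\emph{Rounds with leader $j\ne1$ and $M_{j,t}>\theta_j+\delta$.} The leader is played with probability at least $1/2$. So the expected number of these rounds is at most $2\sum_j\sum_{k\ge0}\PP(\bar M_{j,k}>\theta_j+\delta)$, which is finite.

\emph{Rounds with leader $j\ne1$ and $M_{j,t}\le\theta_j+\delta$.} At level $n$ we have $M_{j,t}\le\theta_1-3\delta$ and $M_{1,t}\ge\theta_1-Z_n$. A gauge is at most each of its arguments, so
\[
0<g(y_t)\le b+a_{j,t}-a_{1,t}\le x_n(Z_n-3\delta+\omega_n').
\]
By \eqref{eq:u}, Lemma \ref{lem:occ}(i) applies to the indicators of these rounds, with
\[
B_n=CY_n^{k_0+1}\exp\Big(\tfrac12x_n^q(Z_n-3\delta+\omega_n')_+^q\Big)\,\I(Z_n\ge3\delta-\omega_n').
\]
Each $\E B_n$ is finite by Lemma \ref{lem:conc}. This is clear if $q<2$, and if $q=2$ it follows from $x_n^2\le n+s<n+3s/2$. For $n\ge n_0$, split according to the events $l\delta\le Z_n<(l+1)\delta$ with $l\ge2$. This gives
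\[
\E B_n\le C\sum_{l\ge2}(x_nl)^{k_0+1}\exp\Big(\tfrac12\big(x_n(l-1)\delta\big)^q-\tfrac12(n+s)l^2\delta^2\Big).
\]
For large $n$, the exponent is at most $-\frac12(n+s)l\delta^2$ for all $l\ge2$. If $q=2$, this holds because $l^2-(l-1)^2\ge l$. If $q<\min(2,1/\kappa)$, it holds because $x_n^q=o(n)$. Hence $\sum_n\E B_n<\infty$.
\end{proof}

\subsection{Analysis of arbitrary entropies}
In this subsection ARC is consistent. For a gap vector $\Delta$, define
\[
P_\Delta(r)=\langle\Delta,p(r\Delta)\rangle,\qquad\chi(\Delta)=\limsup_{n\to\infty}\frac1n\log\frac1{P_\Delta(x_n)}\in[0,\infty].
\]
By \eqref{eq:mono}, $P_\Delta$ is non-increasing. Since $x_n$ is a power of $s+n$, it follows that
\begin{equation}\label{eq:scale}
\limsup_{n\to\infty}\frac1n\log\frac1{P_\Delta(hx_n)}=h^{1/\kappa}\chi(\Delta)\qquad\text{for all }h>0.
\end{equation}
Let $\eps\in(0,1)$. Call a vector \emph{$\eps$-close} to $\Delta$ if it lies within $\eps\Dm/2$ of $\Delta$ in every coordinate. If $y/r$ is $\eps$-close to $\Delta$, then
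\begin{equation}\label{eq:sandwich}
\tfrac13P_\Delta((1+\eps)r)\le\langle\Delta,p(y)\rangle\le3P_\Delta((1-\eps)r).
\end{equation}
Indeed, for $z=(1\pm\eps)r\Delta$, the vector $\pm(z-y)$ lies between $\frac12\eps r\Delta$ and $\frac32\eps r\Delta$, and we apply \eqref{eq:mono}.

\begin{Lemma}\label{lem:change}
For every instance, $i\ge2$ and $\eps\in(0,1)$, there is $C$ such that for all $n\ge1$ and $T\ge2n$,
\begin{equation}\label{eq:change}
\PP_\theta(N_{i,T}\le n)^{1+1/\eps}\le CT^{\eps-1}\exp\big((1+\eps)^3n\Delta_i^2/2\big).
\end{equation}
Consequently, $\PP_\theta(\tau_{n+1}\le e^{cn})\to1$ for every $c>\DM^2/2$.
\end{Lemma}
\begin{proof}
Obtain $\theta'$ from $\theta$ by raising $\theta_i$ by $(1+\eps)\Delta_i$, and let $E=\{N_{i,T}\le n\}$. Under $\theta'$, the regret on $E$ is at least $\eps\Delta_iT/2$. By consistency, $\PP_{\theta'}(E)\le CT^{\eps-1}$.

The event $E$ depends on the rewards of arm $i$ only through the first $n$. Let $\ell$ be their likelihood ratio of $\theta$ against $\theta'$. Then $\E_{\theta'}\ell^{1+\eps}=\exp(\eps(1+\eps)^3n\Delta_i^2/2)$. H\"older's inequality, applied to $\PP_\theta(E)=\E_{\theta'}[\ell\,\I(E)]$, gives \eqref{eq:change}. For the last claim, take $T=\lfloor e^{cn}\rfloor$ and $\eps$ small, and recall that $N_{1,t}\sim t$.
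\end{proof}

The next lemma reduces Theorem \ref{thm:lower} to upper bounds on $\chi$.

\begin{Lemma}\label{lem:link}
If $c>0$ and $c\chi(\Delta)<1$, then $\PP_\theta(n_T\ge c\log T)\to1$ on every instance with gaps $\Delta$.
\end{Lemma}
\begin{proof}
Let $n=\lceil c\log T\rceil$. By \eqref{eq:scale}, there are $\eps,\eta>0$ such that $P_\Delta((1+\eps)x_n)\ge T^{\eta-1}$ for large $T$. Let $F_T$ be the event that $\hat\Delta_t$ is $\eps$-close to $\Delta$ for all $t\ge T/2$. Then $\PP(F_T)\to1$. On $F_T\cap\{n_T\le n\}$, \eqref{eq:sandwich} gives $\sum_{t<T}w_t\ge T^\eta/7$ for large $T$. Since $\E R_T=o(T^\eta)$, the probability of this event tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
Fix $h>0$, $\eps\in(0,1)$ and $c>h^2\DM^2/2$, and run ARC on the instance $h\theta$. Consider the round $t=\tau_{n+1}-1$, which is at level $n$. With probability tending to one, $t+1\le e^{cn}$ by Lemma \ref{lem:change}, and $\hat\Delta_t/h$ is $\eps$-close to $\Delta$. With probability tending to one, this round also plays a suboptimal arm, because $N_{1,t}\sim t$ while $n_t\le t/2$. A union bound over rounds and \eqref{eq:sandwich} give
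\[
1-o(1)\le e^{cn}\cdot3P_\Delta((1-\eps)hx_n)/\Dm.
\]
By \eqref{eq:scale}, $((1-\eps)h)^{1/\kappa}\chi(\Delta)\le c$. Therefore
\[
\chi(\Delta)\le h^{2-1/\kappa}\DM^2/2\qquad\text{for every }h>0.
\]
If $\kappa\ne1/2$, this forces $\chi(\Delta)=0$, and Lemma \ref{lem:link} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
By part (ii) we may take $\kappa=1/2$. By Lemma \ref{lem:link}, it suffices to prove that
\begin{equation}\label{eq:chi}
\chi(\Delta)\le\Dm^2/2.
\end{equation}
If $\Delta$ is $\eps$-close to $\tilde\Delta$, then \eqref{eq:sandwich} and \eqref{eq:scale} give $\chi(\Delta)\le(1+\eps)^2\chi(\tilde\Delta)$. So we may assume that the gaps are distinct, say $\Delta_2<\dots<\Delta_K$.

As $\chi$ depends only on the gaps, we choose $\theta$ with these gaps and $\theta_K>0$. Fix $\eps\in(0,1)$. Take $\delta>0$ such that $4\delta$ is smaller than $\eps\Delta_2/2$ and than all the spacings of $0<\theta_K<\dots<\theta_1$. Run ARC on $h\theta$, where $h$ is so large that $\omega_0\le h\delta$. Let
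\[
\Omega_0=\big\{|\bar M_{i,k}-h\theta_i|\le h\delta\ \text{ for all }i\text{ and all }k\ge1\big\}.
\]
This event has positive probability. Indeed, for any $k_1$, the first $k_1$ errors of each arm are all at most $h\delta/2$ with positive probability. If $k_1$ is large, the strong law shows that, with probability at least $1/2$, the independent noise in the later rewards never adds more than $h\delta/2$ to these errors.

Condition on all the rewards, and suppose that $\Omega_0$ occurs. Whatever has been played, $\alpha_{i,t}$ is within $2h\delta$ of $h\theta_i$ if arm $i$ has been tried, and within $h\delta$ of $0$ otherwise. Let
\[
T_n=\big\lfloor\Delta_2\big/\big(6P_\Delta((1-\eps)hx_n)\big)\big\rfloor,
\]
and consider the following history.
\begin{enumerate}[(a)]
\item The arms $K,K-1,\dots,3$ and then $1$ are played in consecutive blocks of length $n$. After that, arm $2$ is played once.
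\item The next $n-1$ plays of suboptimal arms all go to arm $2$.
\item The next $T_n$ plays all go to arm $1$.
\end{enumerate}
Every round of (a) is at level $0$, and the indices stay in a bounded set. So each of the $K$ first plays of an arm has probability bounded below, independently of $n$. In every other round of (a), the required arm has the largest index. By \eqref{eq:order}, it has probability at least $1/K$.

In (b), arm $2$ has the largest index among the suboptimal arms. Almost surely there is always a next suboptimal play, and by \eqref{eq:order} it goes to arm $2$ with probability at least $1/K$.

In (c), the level is $n$ and $\hat\Delta_t/h$ is $\eps$-close to $\Delta$. By \eqref{eq:sandwich} and a union bound, (c) has conditional probability at least $1/2$.

On this history, $N_{2,T_n}\le n$. Hence $\PP_{h\theta}(N_{2,T_n}\le n)\ge cK^{-Kn}$. Here $c$ depends on $h$, but the exponential rate does not. For each $n$, either $T_n<2n$ or \eqref{eq:change} applies to the instance $h\theta$. Taking logarithms and using \eqref{eq:scale}, we find
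\[
(1-\eps)^3h^2\chi(\Delta)\le(1+1/\eps)K\log K+(1+\eps)^3h^2\Delta_2^2/2.
\]
Divide by $h^2$, let $h\to\infty$, and then let $\eps\to0$. This proves \eqref{eq:chi}.
\end{proof}

For part (iii), we show that logarithmic regret forces the worst arm to receive a fixed share of the exploration.

\begin{Lemma}\label{lem:share}
Suppose that ARC is logarithmic, and that $\Delta_K=\DM$. There is $\sigma>0$ such that $p_K(r\Delta)\ge\sigma|p(r\Delta)|_1$ for all large $r$.
\end{Lemma}
\begin{proof}
By part (ii), $\kappa=1/2$. Suppose that $p_K(y^k)/|p(y^k)|_1\to0$, where $y^k=r_k\Delta$ and $r_k\to\infty$. Let $m_k$ be the least $n$ with $x_n\ge r_k$. Run ARC on an instance with gaps $\Delta+e_K$, and fix a path on which Lemma \ref{lem:path} holds.

Fix $j\ge1$, and consider the rounds with
\[
1-2^{-j}\le n_t/m_k<1-2^{-j-1}.
\]
Put $z=x_{n_t}\hat\Delta_t$ and $v=\sqrt{n_t/m_k}$. Uniformly over these rounds, as $k\to\infty$,
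\[
(z-y^k)/r_k=ve_K-(1-v)\Delta+o(1).
\]
Since $1-v$ is bounded away from zero, $\langle p(y^k),z-y^k\rangle<0$ for large $k$. By \eqref{eq:mono}, also $\langle p(z),z-y^k\rangle<0$. Thus
\[
v\,p_K(z)\le(1-v+o(1))\langle\Delta,p(z)\rangle\le(1-v+o(1))\,w_t.
\]
We have $v\ge1/2$ and $1-v\le1-\sqrt{1-2^{-j}}<2^{-j}$. So $w_t\ge2^{j-1}U_{K,t+1}$ for large $k$.

On this instance $W=\{K\}$. By Lemma \ref{lem:path}, the sum of $U_{K,t+1}$ over these rounds is $(2^{-j-1}+o(1))m_k$. They therefore contribute at least $(1/4-o(1))m_k$ to $\sum_{t<\tau_{m_k}}w_t$. This holds for every $j$, so $R_{\tau_{m_k}}/m_k\to\infty$ almost surely. But $\PP(\tau_{m_k}\le e^{Cm_k})\to1$ for some $C$, by Lemma \ref{lem:change}. This contradicts $\E R_T=O(\log T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(iii)]
Again $\kappa=1/2$. Label the arms so that $\Delta_2=\Dm$ and $\Delta_K=\DM$, and let $\Delta'=\Delta+e_K$. Since $K\ge3$, the smallest gap of $\Delta'$ is still $\Dm$. Let $\sigma$ be given by Lemma \ref{lem:share} for $\Delta'$, and put $\eta=\sigma/(2\DM)$. For large $r$, apply \eqref{eq:mono} with $y=(1+\eta)r\Delta$ and $z=r\Delta'$:
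\[
p_K(y)\ge\langle p(y),e_K-\eta\Delta\rangle\ge\langle p(z),e_K-\eta\Delta\rangle\ge\tfrac12\sigma|p(z)|_1.
\]
Hence $P_\Delta((1+\eta)r)\ge cP_{\Delta'}(r)$. By \eqref{eq:scale} and \eqref{eq:chi},
\[
(1+\eta)^2\chi(\Delta)\le\chi(\Delta')\le\Dm^2/2.
\]
Lemma \ref{lem:link} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $R_T\ge n_T\sum_i\Delta_i$, the lower bounds and the impossibility statements follow from Theorem \ref{thm:lower}.

For the upper bounds, take $(q,\kappa,\rho)=(2,1/2,1)$ in Theorem \ref{thm:gauge}. Every gauge then gives a logarithmic algorithm, with constant at most $2/(g(\Delta)\min_i\partial_ig(\Delta))$. For $K=2$, the gauge $g(y)=y$ gives $2/\Delta_2$ on every instance.

In general, fix $\eps\in(0,1)$ and put $\zeta=(1-\eps)\Dm/\sum_i\Delta_i$. For $l\ge1$, let
\[
g_l(y)=\Big(\big(\zeta|y|_1\big)^{-l}+\sum_iy_i^{-l}\Big)^{-1/l},\qquad\text{so that}\qquad\partial_ig_l=\zeta\Big(\frac{g_l}{\zeta|y|_1}\Big)^{l+1}+\Big(\frac{g_l}{y_i}\Big)^{l+1}.
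\]
The function $g_l$ is concave, being a multiple of a power mean of linear functions with negative exponent. It satisfies $c\min_iy_i\le g_l(y)\le\min_iy_i$, so it is a gauge. As $l\to\infty$, we have $g_l(\Delta)\to(1-\eps)\Dm$ and $\partial_ig_l(\Delta)\to\zeta$ for every $i$. The constant therefore tends to $2(1-\eps)^{-2}\sum_i\Delta_i/\Dm^2$, and $\eps$ was arbitrary.
\end{proof}

\appendix
\section{Proofs of auxiliary results}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
We have $\bar M_{i,k}-\theta_i=(V-s\theta_i)/(s+k)$, where $V\sim N(0,k)$. The Chernoff bound with parameter $z$ gives
\[
\PP(|\bar M_{i,k}-\theta_i|\ge z)\le2\exp\big(-kz^2/2-sz^2+s|\theta_i|z\big)\le2e^{s\theta_i^2}\exp\big(-(k+3s/2)z^2/2\big).
\]
Now sum over $i$ and over $k\ge n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:path}]
We use L\'evy's extension of the Borel--Cantelli lemmas \cite[Theorem 12.15]{Williams}. It states that, almost surely, $N_{i,t}$ is bounded if $\Lambda_{i,t}$ is bounded, and $N_{i,t}\sim\Lambda_{i,t}$ otherwise.

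By Lemma \ref{lem:conc}, $Z_0<\infty$ and $Z_n\to0$ almost surely. If $n_t$ is bounded, then $x_{n_t}\alpha_t$ stays in a compact set, so $\inf_t\uU_t>0$. Every $N_{i,t}$ then diverges, which is a contradiction. Hence $n_t\to\infty$. It follows that $M_t\to\theta$, that $\hat\Delta_t\to\Delta$, and that $N_{i,t}\sim\Lambda_{i,t}$ for every $i$. The last of these gives $R_T\sim\sum_{t<T}w_t$.

By convexity, $\langle p(y),y\rangle\le S(0)-S(0,-y)\le C$. So $|p(y)|_1\to0$ as $\min_iy_i\to\infty$. Thus $U_{1,t}\to1$ and $N_{1,t}\sim t$. Finally, by \eqref{eq:order}, eventually $U_{k,t}\le U_{i,t}$ for all $k\in W$ and $i\notin W$. Hence $\min_{k\in W}\Lambda_{k,t}\sim\min_i\Lambda_{i,t}\sim n_t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:occ}]
(i) Let $I_t$ be the first arm with $N_{i,t}=n_t$. The event $A_{t+1}=I_t$ occurs at most $K$ times at each level. Therefore
\[
\E\sum_tv_t=\E\sum_t\frac{v_t\,\I(A_{t+1}=I_t)}{U_{I_t,t+1}}\le\E\sum_tB_{n_t}\I(A_{t+1}=I_t)\le K\sum_n\E B_n.
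\]
(ii) Let $\Gamma_t=\sum_{r=1}^t\uU_r$ and $\eta>0$. For each $i$, the process $\exp((1-e^{-\eta})\Gamma_t-\eta N_{i,t})$ is a supermartingale. At the time $\tau=\min(\tau_n,T)$, some arm has been played at most $n$ times. Summing over $i$ gives $\E\exp((1-e^{-\eta})\Gamma_\tau-\eta n)\le K$. By Jensen's inequality,
\[
\E\Gamma_\tau\le\frac{\eta n+\log K}{1-e^{-\eta}}.
\]
Let $T\to\infty$ and take $\eta=n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
The entropy is symmetric and strictly concave. It is bounded because $\int_0^1\gamma^{-1}=\int_0^\infty\gamma<\infty$. The first order conditions give $\partial_iS(a)=\gamma(z-a_i)$, where $z=z(a)$ is the unique solution of $\sum_i\gamma(z-a_i)=1$. The largest term of this sum lies in $[1/K,1)$. Hence $0<z-\max_ja_j\le\gamma^{-1}(1/K)$, which gives the stated bounds.

By the implicit function theorem,
\[
\partial_jz=\frac{\gamma'(z-a_j)}{\sum_i\gamma'(z-a_i)}\in[0,1].
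\]
The term with the largest $a_i$ keeps the denominator away from zero. So the second and third derivatives of $S$ are bounded. Finally, $\partial_{ij}S=\gamma'(z-a_i)\,\partial_jz\le0$ for $i\ne j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauge}]
Since $g$ is increasing and $y(a)\ge b\one$, we have $1\le g(y)\le\min_iy_i\le Y$. Euler's identity gives $\sum_iy_i\partial_ig=g\le\min_iy_i$, so $\sum_i\partial_ig\le1$. Also $\partial_ig(y)\ge cY^{-k_0}$. For $v\ge1$,
\[
0<-\phi'(v)=\tfrac q4v^{q-1}e^{-v^q/2}\le\tfrac1e,\qquad\phi''(v)=\tfrac q4v^{q-2}e^{-v^q/2}\big(\tfrac q2v^q-q+1\big)\ge0.
\]
The statements about $u$ follow from these facts and the chain rule.

By symmetry of $g$, the function $S_0$ is well defined, continuous and symmetric. On each chamber $\{a:a_j=\max_ia_i\}$ it is continuously differentiable. It is also convex there, because $g$ is concave and $\phi$ is convex and decreasing.

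To prove convexity on $\R^K$, take a line $a+tv$ on which no three coordinates ever coincide, where $v$ has distinct coordinates. Suppose that the largest coordinate changes from $j$ to $k$ at some point, so that $v_k>v_j$. Let $u$ be the limit of the gradient just before this point. By symmetry, the limit just after it is $u$ with coordinates $j$ and $k$ exchanged. The derivative along the line thus jumps by $(u_j-u_k)(v_k-v_j)$. This is non-negative, since $u_j\ge1/2\ge u_k$. So $S_0$ is convex on every such line, and by continuity on every line.

Thus $S_0$ is convex and Lipschitz, satisfies $S_0(a+c\one)=S_0(a)+c$, and lies within $1/2$ of $\max_ia_i$. Its convolution with the smooth, compactly supported density of $\xi$ has bounded derivatives of every positive order. The gradient of the convolution is $\E\nabla S_0(a+\xi)$, which is strictly positive. This proves (H.\ref{H1}).
\end{proof}

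\end{document}
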